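# A SHORT PROOF OF THE EXPONENTIAL CONSISTENCY OF THE DELETED ESTIMATE IN NN DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X_1,\theta_1),\dots,(X_n,\theta_n)$ be iid. with values in $R^d\times\{1,\dots,s\}$, and let $\hat R_n$ be the deleted (leave-one-out) estimate of the error probability of the $k$-NN rule, with $k$ fixed. Bai proved in 1985 that if $X_1$ has a non-atomic distribution, then $P(|\hat R_n-R|\ge\varepsilon)\le Ce^{-an}$, where $R$ is the limiting error probability. We give a short proof of this theorem for every fixed $k$ and every norm. It consists of counting the nearest neighbor balls that meet one finite set, and the count controls the bias and the fluctuations of $\hat R_n$ together. No martingale or concentration inequality is quoted, and the convergence of the error probability to $R$ is obtained rather than assumed.

## § 1. Introduction

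Let $(X,\theta),(X_1,\theta_1),\dots,(X_n,\theta_n)$ be iid. random vectors in $R^d\times\{1,\dots,s\}$. Fix an integer $k\ge1$ and a norm $\|\cdot\|$ on $R^d$. The $k$-NN rule assigns to a point the label occurring most often among its $k$ nearest training points. Equal distances are ordered by index. A tied vote is settled by a uniform choice among the leading labels, with independent randomization for each vote.

Write $Q$ for the distribution of $X$, put $X^{(n)}=(X_1,\dots,X_n)$, and fix Borel versions of
$$\eta_i(x)=P(\theta=i\mid X=x),\qquad i=1,\dots,s,$$
which form a probability vector for every $x$. Let $R_n$ be the probability that the rule trained on $n$ samples misclassifies $(X,\theta)$. For $n>k$, the deleted estimate is
$$\hat R_n=\frac1n\sum_{j=1}^n e_j,\qquad e_j=I(\theta_j\ne\theta_{nj}),\tag{1}$$
where $\theta_{nj}$ is the label assigned to $X_j$ by the rule trained on the other $n-1$ samples.

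Wagner [2] proved that $\hat R_n$ converges in probability when $s=2$ and $k=1$, and raised the question of almost sure convergence. Bai [1] answered it with the theorem below, for the Euclidean and maximum norms. He treated $k=1$ in full and outlined the case $k>1$.

**Theorem 1.** *Let $Q$ be non-atomic and $k$ be fixed. Then $R=\lim R_n$ exists, and for every $\varepsilon>0$ there are constants $a>0$ and $C<\infty$, not depending on $n$, such that*
$$P(|\hat R_n-R|\ge\varepsilon)\le Ce^{-an},\qquad n>k.\tag{2}$$
*In particular, $\hat R_n\to R$ a.s.*

Bai's proof splits $\hat R_n-R$ into five kinds of terms. It uses a coloring of the nearest neighbor pairs, a four-stage approximation of measurable sets by rectangles, and the inequalities of Hoeffding and Bennett.

The simplest earlier proof known to us comes from Devroye, Györfi and Lugosi [3, Theorem 24.4]; see also Celisse and Mary-Huard [4]. Besides a geometric lemma on cones, it needs three things:

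1. a bound on the change in $\hat R_n$ when one sample is replaced;
2. McDiarmid's martingale inequality [5], which then concentrates $\hat R_n$ about $R_{n-1}$;
3. the theorem that $R_n$ converges for arbitrary measurable $\eta_i$ (see [3], [6], [7]).

The last of these has its own proof, usually through the shrinking of neighbor distances, Stone's $L_1$ inequality and approximation by continuous functions. The deduction from these results is brief, but they contain most of the work.

We keep the geometric lemma and replace all three items by one count. The variable $e_j$ may be troublesome because the neighbors of $X_j$ are far away, because the $\eta_i$ are irregular at $X_j$ or at a neighbor, or because $e_j$ shares a label with other terms. In each case the nearest neighbor ball of $X_j$ meets a certain finite set $T$, and only a bounded number of these balls can contain any one point. The sample is never perturbed. Beyond elementary probability, the only result we quote is the following.

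**Lusin's theorem.** *If $Q$ is a Borel probability measure on $R^d$, $f:R^d\to R^s$ is Borel and $\gamma>0$, then there is a compact set $K$ with $Q(K^c)\le\gamma$ such that the restriction of $f$ to $K$ is continuous.*

The individual tools are known. Lemma 1 is the cone argument of Fritz [8] and Stone [6], stated for balls as by Miller, Teng, Thurston and Vavasis [9]. Lemma 2 is the moment method of Janson, Oleszkiewicz and Ruciński [10], as presented by Hązła and Holenstein [11]; see [12], [13] for related methods. Collins, Kumari and Pestov [14] combine Lusin's theorem with cones to prove Stone's consistency theorem. Conditioning on $X^{(n)}$, and comparing the function $\varphi$ of § 3 with its diagonal values, are taken from [1]. Our contribution is the use of the single set $T$ to handle all the exceptional terms at once.

## § 2. Two Lemmas

By compactness, the unit sphere of $\|\cdot\|$ is covered by finitely many sets of diameter less than $1$. Let $m$ be their number, and put
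$$D=km+1.$$
The symbol $\#A$ stands for the cardinality of $A$.

**Lemma 1.** *Let $x_1,\dots,x_n\in R^d$ be distinct, $n>k$, and let $B_j$ be the smallest closed ball centered at $x_j$ that contains at least $k$ of the other points. Then no point of $R^d$ lies in more than $D$ of the balls $B_1,\dots,B_n$.*

*Proof.* After a translation, suppose that the origin lies in more than $D$ balls. More than $km$ of them have a nonzero center, so $k+1$ of these centers have their directions in the same set of the cover. Let $x=x_j$ be one of largest norm among them, and let $y$ be any of the other $k$. Then
$$\|x-y\|\le\Big\|x-\|y\|\frac{x}{\|x\|}\Big\|+\|y\|\,\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|<(\|x\|-\|y\|)+\|y\|=\|x\|.$$
So $B_j$ has radius less than $\|x_j\|$ and misses the origin, a contradiction. ∎

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be bounded nonnegative random variables with average $\bar Y$, let $t\ge1$ be an integer, and let $\mu\ge0$. Suppose that*
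$$E(W\bar Y)\le\mu\,EW$$
*for every product $W=Y_{j_1}\cdots Y_{j_u}$ with $0\le u<t$, where indices may repeat and the empty product is $1$. Then $E\bar Y^t\le\mu^t$.*

*Proof.* Averaging the hypothesis over all $(j_1,\dots,j_u)$ gives $E\bar Y^{u+1}\le\mu E\bar Y^u$ for $u=0,\dots,t-1$. ∎

## § 3. Proof of the Main Result

Given $x_0,\dots,x_k\in R^d$, draw $k+1$ labels independently, the $l$-th with distribution $(\eta_1(x_l),\dots,\eta_s(x_l))$. Let $\varphi(x_0,\dots,x_k)$ be the probability that the vote among labels $1,\dots,k$ does not return label $0$. It is a polynomial in the numbers $\eta_i(x_l)$. Define
$$r(x)=\varphi(x,\dots,x),\qquad R=E\,r(X).$$
We prove (2) for this $R$, and check at the end that $R_n\to R$.

Fix $\varepsilon>0$. By Lusin's theorem there is a compact set $K$ with $Q(K^c)\le\varepsilon/D$ on which all the $\eta_i$ are continuous. Then $\varphi$ is uniformly continuous on $K^{k+1}$, so for some $\delta>0$,
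$$|\varphi(x_0,\dots,x_k)-r(x_0)|\le\varepsilon\quad\text{whenever all }x_l\in K\text{ and }\|x_l-x_0\|\le\delta.\tag{3}$$
Choose a finite set $F$ such that every point of $K$ is within distance $\delta$ of a point of $F$. None of these choices depends on $n$.

**The count.** Condition on $X^{(n)}$, and write $\tilde E$ for the conditional expectation. Since $Q$ is non-atomic, the $X_j$ are a.s. distinct; let $B_j$ be their balls as in Lemma 1. Let $N_j$ consist of $j$ and the indices $j(1),\dots,j(k)$ of the $k$ nearest neighbors of $X_j$. Thus $X_v\in B_j$ for all $v\in N_j$.

The labels are conditionally independent, and $e_j$ depends only on the labels indexed by $N_j$ and on the randomization of its own vote. In particular,
$$\tilde Ee_j=\varphi(X_j,X_{j(1)},\dots,X_{j(k)}).$$

Let $t\ge1$ be an integer and let $W=e_{j_1}\cdots e_{j_u}$ with $0\le u<t$. Put
$$T=F\ \cup\ \{X_v: X_v\notin K\}\ \cup\ \{X_v: v\in N_{j_1}\cup\dots\cup N_{j_u}\}.$$
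Suppose that $B_j$ misses $T$. The three parts of $T$ give three conclusions.

- The point $X_j$ and its $k$ neighbors lie in $K$.
- The radius of $B_j$ is less than $\delta$, because $B_j$ misses a point of $F$ within distance $\delta$ of $X_j\in K$.
- The set $N_j$ is disjoint from $N_{j_1},\dots,N_{j_u}$, so $e_j$ is conditionally independent of $W$.

By (3), therefore,
$$\tilde E(We_j)\le(r(X_j)+\varepsilon)\,\tilde EW.$$
By Lemma 1, at most $D\,\#T$ of the balls meet $T$. For these we use $\tilde E(We_j)\le\tilde EW$. Since
$$\#T\le\#F+\sum_{j=1}^n I_{K^c}(X_j)+(k+1)t,$$
averaging over $j$ gives
$$\tilde E(W\hat R_n)\le(G+c)\,\tilde EW,\tag{4}$$
where
$$G=\frac1n\sum_{j=1}^n g(X_j),\qquad g=r+DI_{K^c},\qquad c=\varepsilon+\frac{D(\#F+(k+1)t)}{n}.$$

**The moments.** Given $X^{(n)}$, the number $G+c$ is a constant not depending on $W$. Hence (4) and Lemma 2 give $\tilde E\hat R_n^t\le(G+c)^t$.

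The variables $g(X_j)$ are iid., lie in $[0,2D]$, and have mean at most $R+\varepsilon$. A product $W$ of fewer than $t$ of them is independent of each $g(X_j)$ whose index does not occur in it. So
$$E(WG)\le(R+\varepsilon+2Dt/n)\,EW,$$
and Lemma 2 applies to $G$ as well. By Minkowski's inequality,
$$(E\hat R_n^t)^{1/t}\le(EG^t)^{1/t}+c\le R+2\varepsilon+\frac{D(\#F+(k+3)t)}{n}.\tag{5}$$

**The tails.** Take
$$t=\Big\lceil\frac{\varepsilon n}{(k+3)D}\Big\rceil,\qquad n\ge n_0=\frac{D(\#F+k+3)}{\varepsilon}.$$
Then the right side of (5) is at most $R+4\varepsilon$. If $R+5\varepsilon\le1$, Markov's inequality gives
$$P(\hat R_n\ge R+5\varepsilon)\le\Big(\frac{R+4\varepsilon}{R+5\varepsilon}\Big)^t\le(1-\varepsilon)^t\le\exp\Big(-\frac{\varepsilon^2n}{(k+3)D}\Big).$$
If $R+5\varepsilon>1$, this probability is zero.

The same argument applies word for word to $1-e_j$, $1-\varphi$, $1-r$, $1-R$ in place of $e_j$, $\varphi$, $r$, $R$, and bounds the lower tail. Thus
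$$P(|\hat R_n-R|\ge5\varepsilon)\le2\exp\Big(-\frac{\varepsilon^2n}{(k+3)D}\Big),\qquad n\ge n_0.\tag{6}$$
Replacing $\varepsilon$ by $\varepsilon/5$, and taking $C$ large enough to cover the finitely many $n<n_0$, we obtain (2). Almost sure convergence follows from the Borel–Cantelli lemma.

Finally, each $e_j$ is the error indicator of the rule trained on $n-1$ samples and tested on an independent one, so $E\hat R_n=R_{n-1}$. By (2) and bounded convergence, $R_n\to R$. This completes the proof of Theorem 1. ∎

**Remark 1.** For $k=1$ we have $r=1-\sum_i\eta_i^2$, which gives the familiar value $R=1-\sum_iE\eta_i^2(X)$. For every fixed $k$, (6) shows that one may take
$$a=\frac{\varepsilon^2}{25(k+3)(km+1)}.$$
This exponent does not depend on the distribution of $(X,\theta)$, while our $C$ does, through $\#F$. The method of [3] also gives a distribution-free bound for $\hat R_n-R_{n-1}$, which is a different statement and is not claimed here.

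**Remark 2.** The absence of atoms was used only to make $X_1,\dots,X_n$ distinct. When equal distances are ordered by index, the hypothesis cannot be dropped, as Example 1 of [1] shows.
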